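# Bilevel Empirical Risk Minimization without a Lipschitz Outer Function: Lower Bounds and an Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel empirical risk minimization with $n$ inner and $m$ outer samples can be solved to $\varepsilon$-stationarity at the single-level rate $(n+m)^{1/2}\varepsilon^{-1}$. This guarantee needs a bound on the gradient of the outer function, whereas its single-level counterpart needs none. We determine the cost of removing the bound. If the outer losses are only smooth and $n,m\lesssim\varepsilon^{-2}$, the complexity is $\Theta(n^{1/2}\varepsilon^{-3/2}+m^{1/2}\varepsilon^{-1})$. Bilevel problems are thus polynomially harder than single-level ones, even with exact oracles and a constant condition number. In corresponding ranges of $n$, the optimal number of inner calls is $\Theta(n^{1/2}\varepsilon^{-5/4})$ for a convex outer function, and $\Theta(n^{1/2}\varepsilon^{-1})$ for one whose infimum is within a constant of its initial value. The lower bounds hold for all randomized algorithms, even if the outer function is a known quadratic. A clipped recursive algorithm attains them.

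## 1 Introduction

Many learning tasks tune a variable $x$ through the solution of a training problem. When both objectives are averages over samples, this gives the bilevel empirical risk minimization (ERM) problem

$$\min_{x\in\mathbb R^d}h(x)=F(z^*(x),x),\qquad z^*(x)=\arg\min_{z\in\mathbb R^p}G(z,x),\tag{1}$$

where $F=\frac1m\sum_{j=1}^mF_j$ and $G=\frac1n\sum_{i=1}^nG_i$. If $G$ is strongly convex in $z$, then

$$\nabla h=\nabla_2F+\nabla^2_{21}G\,v^*,\qquad v^*=-[\nabla^2_{11}G]^{-1}\nabla_1F,\tag{2}$$

with all derivatives taken at $(z^*(x),x)$. A random point $\hat x$ is *$\varepsilon$-stationary* if $\mathbb E\|\nabla h(\hat x)\|^2\le\varepsilon$.

Dagréou et al. (2024) find such a point in $\mathcal O(n+m+(n+m)^{1/2}\varepsilon^{-1})$ oracle calls with their algorithm SRBA, and they state a lower bound $\Omega(m^{1/2}\varepsilon^{-1})$. The two results concern different outer functions. The lower bound is stated for smooth $F_j$ (their Definition 4.1). The upper bound also requires each $F_j$ to be Lipschitz (their Assumption 2.1), and SRBA uses this constant to project its estimate of $v^*$ on a ball.

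In single-level ERM, smoothness and a bounded initial gap suffice for the square-root rate (Fang et al., 2018). One may therefore suspect that the Lipschitz assumption is an artifact of the analysis. We show that it is not.

**Contributions.** In Section 2, we define three classes of non-Lipschitz outer functions, indexed by $\alpha\in\{0,\frac14,\frac12\}$, and an algorithm called C-SRBA. In Section 3, we bound its inner and outer calls separately. Section 4 contains the main result, a matching lower bound of $\Omega(n^{1/2}\varepsilon^{-1-\alpha})$ inner calls. Table 1 summarizes the rates.

We also show that higher-order smoothness cannot replace the Lipschitz assumption. If all the other assumptions of Dagréou et al. (2024) are kept, $\Omega(n^{3/4}\varepsilon^{-1})$ calls are still necessary.

| Smooth outer function $F$ | $\alpha$ | Inner calls | Outer calls |
|---|---|---|---|
| bounded below by $h(0)-1$ | $0$ | $\Theta(n^{1/2}\varepsilon^{-1})$ | $\Theta(m^{1/2}\varepsilon^{-1})$ |
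| convex | $1/4$ | $\Theta(n^{1/2}\varepsilon^{-5/4})$ | $\mathcal O(m^{1/2}\varepsilon^{-1})$ |
| no further assumption | $1/2$ | $\Theta(n^{1/2}\varepsilon^{-3/2})$ | $\Theta(m^{1/2}\varepsilon^{-1})$ |

*Table 1: Complexities for inner losses with Lipschitz gradients and Hessians, when $n\le c\,\varepsilon^{-1-2\alpha}$ and $m_0\le m\le\varepsilon^{-2}$, where $c$ and $m_0$ are constants. The outer lower bounds follow from Peng et al. (2026). All other bounds are proved here.*

**Related work.** A bound on $\nabla_1F$ has been standard since Ghadimi and Wang (2018). It is kept, at least along $z^*(x)$, by the finite-sum methods that followed SRBA (Chu et al., 2024; Zhou and Niu, 2026; Ying et al., 2026) and by the relaxed-smoothness analysis of Hao et al. (2024). It can be avoided when $h$ is convex (Ji and Liang, 2023) or when $G$ is quadratic (Chen et al., 2026). Note that convexity of $F$ does not make $h$ convex.

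For single-level sums of individually smooth functions, Peng et al. (2026) prove the lower bound $\Omega(m+m^{1/2}\varepsilon^{-1})$. We use their theorem for the outer calls, because the parameters in the proof of Dagréou et al. (2024, Theorem 2) give a count of order $\varepsilon^{-1}$ only. Zhou and Niu (2026) and Ying et al. (2026) transfer it to (1) through the outer sum, which yields no square-root term in the inner sample size. Chen et al. (2026) separate bilevel from minimax problems through the condition number, with the usual power $\varepsilon^{-1}$. Larger powers of $\varepsilon^{-1}$ are known for noisy first-order oracles (Gu et al., 2026). We know of no published lower bound that exceeds $\varepsilon^{-1}$ for exact oracles, smooth losses and a well-conditioned inner problem.

Several of our tools are borrowed. Flat gates and randomly oriented chains come from Woodworth and Srebro (2016) and Carmon et al. (2020). Spreading each hidden direction over all components is the idea of Peng et al. (2026); we use orthonormal frames where they use biased sign tables. Matching the width of a cutoff to the scale of the function it multiplies is the principle of Whitney's extension (1934). Our algorithm combines the joint updates of SRBA with the estimator of SARAH (Nguyen et al., 2017) and the normalized steps of SPIDER (Fang et al., 2018).

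**Notation.** We write $u=(z,x)$ and $u^*(x)=(z^*(x),x)$. The subscripts 1 and 2 refer to the $z$ and $x$ blocks. Norms are Euclidean or operator norms, and $\Pi_R$ is the projection on the centered ball of radius $R$. For a random vector $X$, we set $|X|_6=(\mathbb E\|X\|^6)^{1/6}$. The letter $C$ denotes constants that depend at most on the order $s$ defined below.

## 2 C-SRBA: an Algorithm for Non-Lipschitz Outer Functions

This section presents the problem classes and the algorithm. All proofs are in the appendix.

### 2.1 Assumptions

We study the dependence on $n$, $m$ and $\varepsilon$, so we fix the regularity constants. Let $s\ge1$ be an integer.

**Assumption 2.1.** Each $F_j$ has a 1-Lipschitz gradient.

**Assumption 2.2.** The derivatives of orders $1,\dots,s+1$ of each $G_i$ exist and are 1-Lipschitz. Each $G_i(\cdot,x)$ is $\frac14$-strongly convex.

**Assumption 2.3.** We have $\|z^*(0)\|\le1$, $\|\nabla F(u^*(0))\|\le1$ and $h(0)-\inf h\le1$.

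The usual setting is $s=1$, and Dagréou et al. (2024) take $s=2$. Assumption 2.3 rules out any difficulty caused by a bad initialization.

**Definition 2.4.** The class $\mathcal C^s_{1/2}$ consists of all problems, in any dimensions, that satisfy Assumptions 2.1 to 2.3. Its subclass $\mathcal C^s_{1/4}$ requires $F$ to be jointly convex. Its subclass $\mathcal C^s_0$ requires $F\ge h(0)-1$ everywhere.

A descent path along which the slope exceeds $\delta$ has length at most $1/\delta$. The three classes differ in how much $\nabla F$ can grow over such a distance.

**Proposition 2.5.** Let $\delta\in(0,1]$ and $R=21\delta^{-2\alpha}$. For every problem in $\mathcal C^s_\alpha$ and every $\|x\|\le4/\delta$,
$$\|\nabla F(u^*(x))\|^2\le R^2\big(1+(h(x)-h(0))_+\big).$$

### 2.2 Clipped Hypergradient

Projecting $v^*$ alone would change the direction of (2). We clip the whole outer gradient instead, which only rescales (2). With the derivatives of $G$ taken at $u^*(x)$, define
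$$\bar g(x)=\Pi_R\big(\nabla F(u^*(x))\big),\qquad\bar v(x)=-[\nabla_{11}^2G]^{-1}\bar g_1(x),\qquad H(x)=\bar g_2(x)+\nabla^2_{21}G\,\bar v(x).$$

**Proposition 2.6.** We have $\nabla h=\Lambda H$, where $\Lambda(x)=\max\{1,\|\nabla F(u^*(x))\|/R\}$. Moreover $\|\bar v\|\le4R$, and both $\bar v$ and $H$ are $CR$-Lipschitz.

### 2.3 The Algorithm

Consider an average $\Psi=\frac1N\sum_i\Psi_i$ and points $w^0,w^1,\dots$ generated online. Let $q=\lceil\sqrt N\rceil$. The *recursive estimate* of $\Psi(w^l)$ is $\Psi^l=\Psi(w^l)$ if $q$ divides $l$. Otherwise it is
$$\Psi^l=\Psi^{l-1}+\frac1{|B_l|}\sum_{i\in B_l}\big(\Psi_i(w^l)-\Psi_i(w^{l-1})\big),$$
where $B_l$ consists of $160^2q$ fresh independent uniform indices.

> **Algorithm 1: Clipped SRBA (C-SRBA)**
>
> **Input:** $\delta\in(0,1]$ and $\alpha$. Set $R=21\delta^{-2\alpha}$, $\gamma=\delta/R$, $\tau=\lfloor R\rfloor$, $T=2\lceil R/\delta^2\rceil$ and $T_0=\lceil4\log(1/\gamma)\rceil$.
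>
> **Initialization:** Set $x^0=0$. Obtain $z^0$ by $T_0$ steps $z\leftarrow z-\nabla_1G(z,0)$ from $0$. Set $g^0=\Pi_R(\nabla F(u^0))$. Obtain $v^0$ by $T_0$ steps $v\leftarrow\Pi_{4R}(v-\nabla_{11}^2G(u^0)v-g_1^0)$ from $0$.
>
> **For** $k=0,\dots,T-1$:
> 1. If $\tau$ divides $k$, update the recursive estimate of $\nabla F$ along $u^0,u^\tau,u^{2\tau},\dots$, and let $g^k$ be its image under $\Pi_R$. Otherwise set $g^k=g^{k-1}$.
> 2. Update the recursive estimates $\Delta_z^k$, $\Delta_v^k$, $\Delta_x^k$ of $\nabla_1G(u^k)$, $\nabla_{11}^2G(u^k)v^k$, $\nabla^2_{21}G(u^k)v^k$.
> 3. With $D^k=\Delta_x^k+g_2^k$ and the convention $0/0=0$, set
> $$z^{k+1}=z^k-\Delta_z^k,\qquad v^{k+1}=\Pi_{4R}(v^k-\Delta_v^k-g_1^k),\qquad x^{k+1}=x^k-\gamma\frac{D^k}{\|D^k\|}.$$
>
> **Return** $\hat x=x^k$, with $k$ uniform among the $T/2$ indices with the smallest $\|D^k\|$.

The outer samples are visited only once every $\tau$ iterations. This is why the factor $R$ affects only the inner complexity.

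## 3 Theoretical Analysis of C-SRBA

An *outer call* returns $\nabla F_j(u)$. An *inner call* returns $\nabla G_i(u)$, $\nabla_{11}^2G_i(u)v$ and $\nabla^2_{21}G_i(u)v$. One call to the oracle of Dagréou et al. (2024) consists of one call of each kind.

### 3.1 Error of the Recursive Estimates

The factor $\Lambda(x^k)$ is random and multiplies the estimation errors, so we control sixth moments.

**Proposition 3.1.** Let $Y_l=\max_i\|\Psi_i(w^l)-\Psi_i(w^{l-1})\|$. Then
$$|\Psi^l-\Psi(w^l)|_6\le\tfrac1{16}\max_{1\le l'\le l}|Y_{l'}|_6.$$

### 3.2 Tracking and Descent Lemmas

Let $\mathcal E_k$ be the maximum of $\|D^k-H(x)\|$ over the segment $[x^k,x^{k+1}]$, and let $S=\gamma\sum_{k<T}\mathcal E_k$.

**Lemma 3.2.** For all $k$, $|\mathcal E_k|_6\le C\delta$. Consequently $|S|_6\le C$.

**Lemma 3.3.** On every run, $\Lambda(x^k)\le1+S$ for all $k$, and $\gamma\sum_{k<T}\|D^k\|\le(1+S)^2$.

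### 3.3 Complexity of C-SRBA

**Theorem 1.** Let $\alpha\in\{0,\frac14,\frac12\}$, $\varepsilon\le\frac12$ and $\delta=c\sqrt\varepsilon$, for a small enough constant $c$. On every problem of $\mathcal C^s_\alpha$, C-SRBA returns an $\varepsilon$-stationary point after
$$\mathcal O\big(n\log(1/\varepsilon)+n^{1/2}\varepsilon^{-1-\alpha}\big)\ \text{inner calls}\quad\text{and}\quad\mathcal O\big(m+m^{1/2}\varepsilon^{-1}\big)\ \text{outer calls}.$$

In the ranges of Table 1, the second term of each bound dominates the first.

## 4 Lower Bounds for Bilevel ERM

**Algorithm class.** An algorithm chooses each query, and its output, as a measurable function of a random seed and of the previous answers. No span condition is imposed. In Theorem 2, we also give $F$ to the algorithm for free, and an inner call $(i,u)$ returns the value and *all* derivatives of $G_i$ at $u$.

**Main theorem.**

**Theorem 2.** Let $\alpha\in\{0,\frac14,\frac12\}$ and $s\ge1$. There is $c>0$, depending only on $s$, such that the following holds whenever $n,m\ge1$ and $n\varepsilon^{1+2\alpha}\le c$. There are dimensions $p=\mathcal O(\log(1/\varepsilon))$ and $d=\mathrm{poly}(1/\varepsilon)$, and a quadratic function $F$, such that every algorithm making at most
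$$c\,n\,\varepsilon^{-1/2}\big(n\varepsilon^{1+2\alpha}\big)^{-\frac1{2s}}$$
inner calls fails to return an $\varepsilon$-stationary point on some problem of $\mathcal C_\alpha^s$ with $F_1=\dots=F_m=F$.

For $s=1$, the bound equals $c\,n^{1/2}\varepsilon^{-1-\alpha}$ and matches Theorem 1.

**Corollary 4.1.** The bounds of Table 1 hold on the classes $\mathcal C^1_\alpha$. In particular, for $n,m\le c\,\varepsilon^{-2}$, the total complexity of $\mathcal C^1_{1/2}$ is $\Theta(n^{1/2}\varepsilon^{-3/2}+m^{1/2}\varepsilon^{-1})$.

Since $F$ is quadratic, its derivatives of every positive order are Lipschitz. Substituting other values in Theorem 2 therefore gives the following.

**Corollary 4.2.**

(i) Under Assumptions 2.1 and 2.2 of Dagréou et al. (2024), with only the Lipschitz continuity of the $F_j$ removed, $\Omega(n^{3/4}\varepsilon^{-1})$ calls are necessary for $n\le c\,\varepsilon^{-2}$.

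(ii) For every $s$, $\alpha\in\{\frac14,\frac12\}$, $m=1$ and $n=\lfloor c\,\varepsilon^{-1-2\alpha}\rfloor$, the complexity of $\mathcal C^s_\alpha$ exceeds the rate of SRBA by a factor $\Omega(\varepsilon^{-\alpha})$.

**Outline of the construction.** Take $s=1$, $\alpha=\frac12$, $\delta\asymp\sqrt\varepsilon$ and $x=(x_0,y)$. The outer function contains the terms $(\delta x_0-1)^2+x_0Z$, where $Z$ is linear in $z$. At a constant cost in the gap, the first term forces $x_0\approx R=1/\delta$. The second term then multiplies the inner solution by $R$.

We want the inner solution to satisfy $Z=f(y)/R$. Here $f$ is a chain of about $1/(\delta r)$ links, each of slope $\delta$ and length $r\asymp\sqrt n\,\delta/R$, and each costing $\Omega(n)$ calls.

The difficulty is that $G$ needs one more bounded derivative than $z^*$. The direct choice $G=z^2/2-zf(y)/R$ has third derivatives of order $|z|/r$ in each component, and $|z|$ can be much larger than $r$.

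We therefore arrange the links in a binary tree. Once a subtree is solved, a longer link at its root replaces the subtree's contribution by a constant. This splits $f$ into layers, and the layers that vary quickly have small amplitude. Each layer is carried by its own inner coordinate, with a cutoff adapted to its scale.

## 5 Conclusion

Bilevel ERM has the single-level rate only if something limits the growth of the outer gradient. A Lipschitz outer function suffices, and so does a nonnegative outer loss with a bounded initial value. Convexity alone costs a factor $\varepsilon^{-1/4}$ in inner calls, and smoothness alone costs $\varepsilon^{-1/2}$. We have not determined the exact complexity for $s\ge2$, or for $\varepsilon^{-1-2\alpha}\ll n\ll\varepsilon^{-2-2\alpha}$.

## A Convergence Analysis of C-SRBA

The Jacobian of $z^*$ is $-[\nabla^2_{11}G]^{-1}\nabla^2_{12}G$. Hence $z^*$ is 4-Lipschitz and $u^*$ is 5-Lipschitz. We also use that $2/\delta\le T\gamma\le4/\delta$.

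### A.1 Proof of Propositions 2.5 and 2.6

Let $u=u^*(x)$ and $u'=u^*(0)$, so that $\|u-u'\|\le20/\delta$.

If $\alpha=\frac12$, smoothness gives $\|\nabla F(u)\|\le1+20/\delta\le R$.

If $\alpha=\frac14$, convexity and smoothness give
$$\|\nabla F(u)-\nabla F(u')\|^2\le2\big(F(u)-F(u')-\langle\nabla F(u'),u-u'\rangle\big)\le2\big(h(x)-h(0)\big)+40/\delta.$$
Thus $\|\nabla F(u)\|^2\le82/\delta+4(h(x)-h(0))_+$.

If $\alpha=0$, then $\|\nabla F(u)\|^2\le2(F(u)-\inf F)\le2(h(x)-h(0)+1)$. This proves Proposition 2.5.

Formula (2) is linear in $\nabla F=\Lambda\bar g$, so $\nabla h=\Lambda H$. The map $\bar g$ is 5-Lipschitz and bounded by $R\ge1$. Along $u^*(x)$, the matrices $[\nabla_{11}^2G]^{-1}$ and $\nabla^2_{21}G$ are bounded by 4 and 1, and are Lipschitz with constants 80 and 5. Proposition 2.6 follows by taking products. ∎

### A.2 Proof of Proposition 3.1

Let $b=160^2q$. The error accumulated since the last restart is a sum of at most $qb$ martingale differences $X_a$, one for each sampled index. A difference from step $l'$ has norm at most $2Y_{l'}/b$.

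For martingale differences in a Hilbert space, Burkholder (1988) gives $|\sum_aX_a|_6\le5\,|(\sum_a\|X_a\|^2)^{1/2}|_6$. By Minkowski's inequality in $L^3$, this is at most
$$5\Big(\sum_a|X_a|_6^2\Big)^{1/2}\le10\sqrt{q/b}\,\max_{l'}|Y_{l'}|_6=\tfrac1{16}\max_{l'}|Y_{l'}|_6.\qquad∎$$

### A.3 Proof of Lemma 3.2

**Inner variable.** Let $a_k=\max_{l\le k}|z^l-z^*(x^l)|_6$. The map $z\mapsto z-\nabla_1G(z,x)$ is a $\frac34$-contraction with fixed point $z^*(x)$. In particular $a_0\le(3/4)^{T_0}\le\gamma$.

For $l\le k$ we have $|u^l-u^{l-1}|_6\le2a_k+5\gamma$. Proposition 3.1 then gives
$$|z^{k+1}-z^*(x^{k+1})|_6\le\tfrac34a_k+\tfrac1{16}(2a_k+5\gamma)+4\gamma\le\tfrac78a_k+5\gamma.$$
By induction, $a_k\le40\gamma$. Hence $|u^l-u^{l-1}|_6\le85\gamma$.

**Outer gradient.** We have $|u^{l+\tau}-u^l|_6\le80\gamma+5\tau\gamma\le85R\gamma$. If $k'$ is the last multiple of $\tau$ up to $k$, then $|u^{k'}-u^*(x^k)|_6\le45R\gamma$. Proposition 3.1 and the nonexpansiveness of $\Pi_R$ give
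$$|g^k-\bar g(x^k)|_6\le CR\gamma.$$

**Linear system.** Let $a'_k=\max_{l\le k}|v^l-\bar v(x^l)|_6$. Between steps $l-1$ and $l\le k$, each vector $(\nabla_{11}^2G_i(u)v,\nabla^2_{21}G_i(u)v)$ changes by at most $4R\|u^l-u^{l-1}\|+\|v^l-v^{l-1}\|$. By Proposition 2.6, the $|\cdot|_6$ norm of this quantity is at most $2a_k'+CR\gamma$.

So $(\Delta_v^k,\Delta_x^k)$ has error at most $a_k'/8+CR\gamma$. Replacing $u^k$ by $u^*(x^k)$ in the Hessian adds at most $160R\gamma$.

The map $v\mapsto\Pi_{4R}(v-\nabla_{11}^2G(u^*(x))v-\bar g_1(x))$ is a $\frac34$-contraction with fixed point $\bar v(x)$. Therefore
$$|v^{k+1}-\bar v(x^{k+1})|_6\le\tfrac78a_k'+CR\gamma.$$
The initialization iterates this contraction at $x=0$ with an error $CR\gamma$ per step, so $a'_0\le CR\gamma$. By induction, $a_k'\le CR\gamma$ for all $k$.

Combining these bounds gives $|D^k-H(x^k)|_6\le CR\gamma$. Since $H$ is $CR$-Lipschitz and $R\gamma=\delta$, we obtain $|\mathcal E_k|_6\le C\delta$ and $|S|_6\le CT\gamma\delta\le C$. ∎

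### A.4 Proof of Lemma 3.3

Let $\bar\Lambda\ge1$ be the maximum of $\Lambda$ on the polygonal path through $x^0,\dots,x^T$. For $x\in[x^k,x^{k+1}]$,
$$\langle\nabla h(x),x^{k+1}-x^k\rangle\le\gamma\Lambda(x)\big(\mathcal E_k-\|D^k\|\big)\le\gamma\bar\Lambda\mathcal E_k-\gamma\|D^k\|.\tag{3}$$
Integrating (3) shows that $h-h(0)\le\bar\Lambda S$ on the whole path. The path lies in the ball of radius $4/\delta$, so Proposition 2.5 gives $\bar\Lambda^2\le1+\bar\Lambda S$. Hence $\bar\Lambda\le1+S$.

Integrating (3) up to $x^T$ and using the gap bound gives $\gamma\sum_k\|D^k\|\le1+\bar\Lambda S\le(1+S)^2$. ∎

### A.5 Proof of Theorem 1

By Lemma 3.3, every index eligible for the output satisfies $\|D^k\|\le\frac2T\sum_l\|D^l\|\le\delta(1+S)^2$. Also, $\|\nabla h(x^k)\|\le(1+S)(\|D^k\|+\mathcal E_k)$. Lemma 3.2 and Hölder's inequality give
$$\mathbb E\|\nabla h(\hat x)\|^2\le2\delta^2\,\mathbb E(1+S)^6+\frac4T\sum_{k<T}\mathbb E\big[(1+S)^2\mathcal E_k^2\big]\le C\delta^2\le\varepsilon.$$

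Computing $l$ recursive estimates of an average of $N$ terms costs $\mathcal O(N+l\sqrt N)$ calls. There are $T=\mathcal O(\varepsilon^{-1-\alpha})$ inner estimates and $\lceil T/\tau\rceil=\mathcal O(\varepsilon^{-1})$ outer estimates. The initialization uses $2nT_0$ inner calls and $m$ outer calls. ∎

## B Lower Bounds (Proof of Theorem 2)

The parameters $\delta$ and $R$ are redefined in this appendix. We say that a smooth function $\varphi$ has *size* $(A,\ell)$ if $\|\nabla^k\varphi\|\le A\ell^{-k}$ everywhere, for $0\le k\le s+2$. By Leibniz's formula, a product of functions of sizes $(A_l,\ell_l)$ has size
$$\Big(\prod_lA_l,\ \big(\textstyle\sum_l\ell_l^{-1}\big)^{-1}\Big).\tag{4}$$

### B.1 Preliminary results

**Scalar functions.** Fix a $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $\sigma'>0$ on $(0,1)$. Define
$$\pi(w)=P\sigma\big(\tfrac{8w-1}7\big),\qquad\theta(w)=\sigma(8w-2),\qquad\beta(w)=\sigma(4w-2),\qquad\chi(a)=1-\sigma\big(\tfrac{a-9}7\big).$$
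The constant $P$ is chosen so that $\pi'\ge1$ on $[\frac14,\frac34]$. The functions $\pi,\theta,\beta$ vanish for $w\le\frac18$. The gate $\theta$ rises from 0 to 1 on $[\frac14,\frac38]$, and $\beta$ does so on $[\frac12,\frac34]$.

Let $\psi(t)=\int_0^t(1-\sigma(|a|-1))\,da$. Then $\psi(t)=t$ on $[-1,1]$, $0\le\psi'\le1$ and $|\psi|\le2$. Its derivative vanishes outside $[-2,2]$.

**The tree chain.** Take $r>0$ and a complete binary tree of height $J\ge1$, with $N=2^{J+1}-1$ nodes. A node $\nu$ has height $|\nu|$, which is zero for leaves. An internal node $\nu$ has a left child $\nu0$ and a right child $\nu1$. Put
$$b_j=2^{3j/4},\qquad\ell_j=rb_j,$$
and write $b_\nu,\ell_\nu$ for their values at $j=|\nu|$. Then $\sum_\nu b_\nu\le7\cdot2^J$.

The variable is $y=(y_\nu)_\nu$, with $y_\nu\in\mathbb R^{d_0}$ and $d_0=n+200N^2n$. Each node has an orthonormal frame $a_{\nu,1},\dots,a_{\nu,n}$ in $\mathbb R^{d_0}$ and a unit vector $e_\nu=n^{-1/2}\sum_ia_{\nu,i}$. Set
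$$\xi_\nu=\frac{y_\nu}{\ell_\nu},\qquad w_\nu=1-\|\xi_\nu-e_\nu\|^2=2\langle e_\nu,\xi_\nu\rangle-\|\xi_\nu\|^2,\qquad K_\nu=\chi(\|\xi_\nu\|^2)(w_\nu+24).$$
The function $K_\nu$ vanishes for $\|\xi_\nu\|\ge4$, so $0\le K_\nu\le25$. We write $\pi_\nu,\theta_\nu,\beta_\nu$ for the values of $\pi,\theta,\beta$ at $w_\nu$.

Let $M_0=25$ and $M_j=2(M_{j-1}+Pb_{j-1})+25b_j$. Define, from the leaves up,
$$V_\nu=b_\nu\pi_\nu+\theta_\nu M_{|\nu|}+(1-\theta_\nu)U_\nu,\qquad U_\nu=\begin{cases}K_\nu&\text{if }\nu\text{ is a leaf},\\V_{\nu0}+\beta_{\nu0}\big(V_{\nu1}+\beta_{\nu1}b_\nu K_\nu\big)&\text{otherwise.}\end{cases}\tag{5}$$
By induction, $0\le U_\nu\le M_{|\nu|}$ and $0\le V_\nu\le M_{|\nu|}+Pb_\nu$. Since $\sum_jb_j2^{-j}<\infty$, there is a constant $C_0\ge25$ with $M_j+Pb_j\le C_02^j$ for all $j$. We set $V=V_{\rm root}$.

To expand (5), define the weights
$$W_{\rm root}=1,\qquad W_{\nu0}=W_\nu(1-\theta_\nu),\qquad W_{\nu1}=W_\nu(1-\theta_\nu)\beta_{\nu0}.$$
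Then $V=\sum_{j=0}^JL_j$, where
$$L_j=\sum_{|\nu|=j}W_\nu\Big(b_j\pi_\nu+\theta_\nu M_j+(1-\theta_\nu)\beta_{\nu0}\beta_{\nu1}b_jK_\nu\Big),\tag{6}$$
with the convention $\beta_{\nu0}\beta_{\nu1}=1$ at leaves.

For $i\in\{1,\dots,n\}$, let $L_{0,i}$ be obtained from $L_0$ by replacing each $K_\nu$ with
$$K_{\nu,i}=\chi(\|\xi_\nu\|^2)\big(2\sqrt n\langle a_{\nu,i},\xi_\nu\rangle-\|\xi_\nu\|^2+24\big).$$
For $j\ge1$, let $L_{j,i}=L_j$. In both cases $\frac1n\sum_iL_{j,i}=L_j$.

The first lemma shows that the size of a layer does not depend on how many nodes it contains.

**Lemma B.1.** The function $L_{0,i}$ has size $(C\sqrt n,r)$. For $j\ge1$, $L_j$ has size $(C2^j,\ell_j)$.

*Proof.* The functions $\theta_\nu$, $1-\theta_\nu$ and $\beta_\nu$ have size $(1,\ell_\nu/C)$. The functions $\pi_\nu$ and $K_\nu$ have size $(C,\ell_\nu)$, and $K_{\nu,i}$ has size $(C\sqrt n,\ell_\nu)$. These constants do not depend on $d_0$, because each function is built from fixed scalar functions and quadratics in $\xi_\nu$, and is constant for $\|\xi_\nu\|\ge4$.

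If $|\nu|=j$, then $W_\nu$ has at most two factors from each height $j'\ge j$, and no others. As $\sum_{j'\ge j}\ell_{j'}^{-1}\le C/\ell_j$, formula (4) shows that $W_\nu$ has size $(1,\ell_j/C)$. Since $\ell_{j-1}\ge\ell_j/2$, each single term of (6) has the claimed size.

It remains to count the terms. Let $\nu\ne\nu'$ have the same height, and let $\mu$ be their lowest common ancestor. Say that $\nu$ lies in the subtree of $\mu0$ and $\nu'$ in that of $\mu1$. The product $W_\nu(1-\theta_\nu)$ contains the factor $1-\theta_{\mu0}$, which is supported in $\{w_{\mu0}\le\frac38\}$. The weight $W_{\nu'}$ contains $\beta_{\mu0}$, which is supported in $\{w_{\mu0}\ge\frac12\}$.

Thus, at any given height, the functions $W_\nu(1-\theta_\nu)$ have disjoint closed supports. For $j<J$, it follows that near any point only the two children of one node can contribute to $L_j$ or $L_{j,i}$. The layer $L_J$ has a single term. ∎

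When $\xi_\nu\ne e_\nu$, let $\mathbf d_\nu=(\xi_\nu-e_\nu)/\|\xi_\nu-e_\nu\|$, and let $\partial_\nu$ be the derivative with respect to $y_\nu$ in the direction $\mathbf d_\nu$. Call $\nu$ *large* if $\|\xi_\nu\|>3$. For a large node,
$$\langle\xi_\nu,\mathbf d_\nu\rangle\ge\|\xi_\nu\|\frac{\|\xi_\nu\|-1}{\|\xi_\nu\|+1}\ge\frac{\|\xi_\nu\|}2.\tag{7}$$

**Lemma B.2.** We have $\partial_\nu V\le0$ whenever $\xi_\nu\ne e_\nu$. If $w_{\rm root}<\frac34$ and no node is large, then $\partial_\nu V\le-1/r$ for some $\nu$.

*Proof.* The block $y_\nu$ enters $V$ only through $\pi_\nu$, $\theta_\nu$, $K_\nu$ and $\beta_\nu$. By (5), the partial derivatives of $V$ with respect to the first three are
$$W_\nu b_\nu,\qquad W_\nu(M_{|\nu|}-U_\nu),\qquad W_\nu(1-\theta_\nu)\beta_{\nu0}\beta_{\nu1}b_\nu.$$
All three are nonnegative. So is the partial derivative with respect to $\beta_\nu$, which only multiplies nonnegative quantities.

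We have $\partial_\nu w_\nu=-2\|\xi_\nu-e_\nu\|/\ell_\nu<0$. Hence $\pi_\nu$, $\theta_\nu$ and $\beta_\nu$ have nonpositive derivatives. The same holds for $K_\nu$: the term with $\chi'\le0$ appears only if $3<\|\xi_\nu\|<4$, where $w_\nu+24\ge0$ and (7) applies. This proves the first claim.

For the second, walk down from the root. Stop at $\nu$ if $w_\nu\ge\frac14$, if $\nu$ is a leaf, or if both children have $w\ge\frac34$. Otherwise move to the leftmost child with $w<\frac34$. Every visited node has $W_\nu=1$ and $w_\nu<\frac34$, so that $\partial_\nu w_\nu\le-1/\ell_\nu$.

If the last node has $w_\nu\ge\frac14$, then $\pi'(w_\nu)\ge1$. Otherwise $\theta_\nu=0$, $\beta_{\nu0}\beta_{\nu1}=1$ and $\partial_\nu K_\nu=\partial_\nu w_\nu$. In both cases $\partial_\nu V\le-b_\nu/\ell_\nu=-1/r$. ∎

To handle large nodes, we add two regularizers. The first will be placed in the inner problem and the second in the outer function. For $\delta\in(0,1]$, define
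$$Q(y)=\frac1{100}\sum_\nu\frac\delta{\ell_\nu}\|y_\nu\|^2,\qquad\tilde Q(y)=\frac1{100}\sum_\nu\min\Big\{1,\frac\delta{\ell_\nu}\Big\}\|y_\nu\|^2,\qquad f=-\delta rV+\frac{\psi(16Q)}{16}.$$

**Lemma B.3.** Assume $r\ge\delta^2$ and $\delta r2^J\le1/(8C_0)$. Then $|f|\le\frac18$. If moreover $w_{\rm root}<\frac34$ and $\lambda\in[\frac12,\frac32]$, then $\|\lambda\nabla f+\nabla\tilde Q\|\ge\delta/100$.

*Proof.* Both $\delta rV$ and $\psi(16Q)/16$ lie in $[0,\frac18]$, so $|f|\le\frac18$. For the gradient, we use
$$\partial_\nu(\lambda f+\tilde Q)=-\lambda\delta r\,\partial_\nu V+\frac{\lambda\delta\psi'(16Q)+\min\{\ell_\nu,\delta\}}{50}\langle\xi_\nu,\mathbf d_\nu\rangle.\tag{8}$$
The first term is nonnegative by Lemma B.2. There are three cases.

*No node is large.* At the node given by Lemma B.2, (8) is at least $\frac\delta2-\frac52\cdot\frac{3\delta}{50}\ge\frac\delta4$.

*Some node $\nu$ is large, and either $Q\le\frac1{16}$ or $\ell_\nu\ge\delta$.* The numerator in (8) is then at least $\delta/2$. By (7), (8) is at least $3\delta/200$.

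*We have $Q>\frac1{16}$, and every large node has $\ell_\nu<\delta$.* The other nodes contribute at most $\frac{63}{100}\delta r2^J\le\frac1{32}$ to $Q$. Since $\ell_\nu\ge r$, this forces
$$\sum_{\nu\text{ large}}\|y_\nu\|^2\ge3r/\delta\ge\delta^2.$$
At each large node, (7) shows that (8) is at least $\|y_\nu\|/100$. The blocks are orthogonal, so summing squares gives the claim. ∎

The next lemma shows that reaching the root takes many calls.

**Lemma B.4.** Draw the frames independently and uniformly. Suppose that an algorithm makes at most $n2^J/16$ queries $(i,y)$, each answered by the values and all derivatives of $L_{0,i},\dots,L_{J,i}$ at $y$. Then its output satisfies $w_{\rm root}<\frac18$ with probability at least $\frac12$.

*Proof.* List the nodes as $\nu_1,\dots,\nu_N$ in post-order: left subtree, right subtree, then parent.

For $l\ge2$, the coefficient of $K_{\nu_l}$ in (6) contains the factor $\beta_{\nu_{l-1}}$. Indeed, if $\nu_l$ is internal, its predecessor is its right child. If $\nu_l$ is a leaf, let $\mu1$ be the lowest right child among $\nu_l$ and its ancestors. The predecessor is then $\mu0$, and $\beta_{\mu0}$ is a factor of $W_{\nu_l}$.

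Define the *$k$-th truncation* of $L_{j,i}$ by setting $\pi_{\nu_l}=\theta_{\nu_l}=\beta_{\nu_l}=0$ for all $l\ge k$. It has two properties.

1. It agrees with $L_{j,i}$ near every point at which $w_{\nu_l}<\frac18$ for all $l\ge k$.
2. It does not depend on the frames of $\nu_{k+1},\dots,\nu_N$, by the previous paragraph. If $\nu_k$ is a leaf, it depends on the frame of $\nu_k$ only through $a_{\nu_k,i}$.

Divide the interaction into $N$ rounds. Round $k$ has $\lceil n/16\rceil$ queries if $\nu_k$ is a leaf, and one query otherwise. The first $N-1$ rounds contain at least $n2^J/16$ queries. After padding with dummy queries, we may treat the output as the query of round $N$. Consider the simulated run in which round $k$ is answered with the $k$-th truncation.

Fix a query of round $k$ in this run, and a node $\nu=\nu_l$ with $l\ge k$. Let $I$ be the set of indices of the vectors of its frame that entered earlier answers. By property 2, $I$ is empty unless $l=k$ and $\nu$ is a leaf. In all cases $|I|<n/16$.

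Condition on the seed, on the other frames, and on the vectors indexed by $I$. The query is then fixed. Each index in $I$ was chosen from information already revealed, so the remaining vectors form a uniform frame in the orthogonal complement of the revealed ones.

If $\xi_\nu=0$, then $w_\nu=0$. Otherwise let $\hat\xi=\xi_\nu/\|\xi_\nu\|$, and note that $w_\nu\le\langle e_\nu,\hat\xi\rangle^2$. The revealed part of $e_\nu$ has norm $\sqrt{|I|/n}<\frac14$. The rest is uniform on a sphere of radius at most 1, in dimension at least $d_0-n$. Its inner product $X$ with $\hat\xi$ therefore satisfies $\mathbb EX^2\le1/(d_0-n)$. Since $1/\sqrt8>\frac14+\frac1{10}$,
$$\mathbb P\big(w_\nu\ge\tfrac18\big)\le\mathbb P\big(|X|\ge\tfrac1{10}\big)\le\frac{100}{d_0-n}=\frac1{2N^2n}.$$

There are at most $Nn$ queries and $N$ nodes. With probability at least $\frac12$, every query of every round $k$ thus satisfies the condition in property 1. On this event, the simulated and true runs coincide, by induction on the queries. The condition in round $N$ is $w_{\rm root}<\frac18$. ∎

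The last lemma realizes prescribed functions as the coordinates of an inner solution.

**Lemma B.5.** There is $c_s\in(0,1]$ with the following property. Let $\varphi_{l,i}(x)$ have size $(A_l,\ell_l)$ for all $i$, and assume
$$\sum_lA_l\ell_l^{1-k}\le c_s\qquad\text{for }k=2,\dots,s+2.\tag{9}$$
Then the functions
$$G_i(z,x)=\frac14\|z\|^2-\frac12\sum_l\ell_l\,\psi(z_l/\ell_l)\,\varphi_{l,i}(x)$$
satisfy Assumption 2.2, and $z_l^*(x)=\frac1n\sum_i\varphi_{l,i}(x)$.

*Proof.* By (4), the $l$-th term of the sum has size $(CA_l\ell_l,\ell_l)$. For small $c_s$, the derivatives of orders $2,\dots,s+2$ of the sum therefore have norm at most $\frac14$. This gives Assumption 2.2.

Let $\varphi_l=\frac1n\sum_i\varphi_{l,i}$. Condition (9) with $k=2$ gives $|\varphi_l|\le A_l\le\ell_l$. Hence $\partial G/\partial z_l=\frac12(z_l-\psi'(z_l/\ell_l)\varphi_l)$ vanishes at $z_l=\varphi_l$. By strong convexity, this point is the minimizer. ∎

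### B.2 Main proof

**Parameters.** We choose a small constant $\eta\le1$, then a small constant $\kappa$, and finally the constant $c$ of the theorem. Set
$$\delta=\frac{200\sqrt\varepsilon}\kappa,\qquad R=\delta^{-2\alpha},\qquad r=\Big(\frac{\sqrt n\,\delta}{\eta R}\Big)^{1/s}.$$
Let $J$ be the largest integer with $\delta r2^J\le1/(8C_0)$. For small $c$, the hypothesis $n\varepsilon^{1+2\alpha}\le c$ gives $\delta\le1$, $r\le1$ and $J\ge1$. Moreover,
$$\delta^2\le\delta/R\le\sqrt n\,\delta/R=\eta r^s\le\eta r.\tag{10}$$
Thus Lemma B.3 applies, and $2^J\le1/(\delta r)\le(R/\delta)^2$.

**Inner functions.** Write $x=(x_0,y)$ and $t=\delta x_0$. Let $\omega_j=2^{-j/8}$ for $0\le j\le J$, and $\omega_{J+1}=1$. We apply Lemma B.5 to the functions below. The last coordinate is included only when $\alpha=\frac14$.

| $l$ | $\varphi_{l,i}$ | $A_l$ | $\ell_l$ |
|---|---|---|---|
| $0$ | $-\delta rL_{0,i}/R$ | $C\sqrt n\,\delta r/R$ | $r$ |
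| $j=1,\dots,J$ | $-\delta rL_j/(R\omega_j)$ | $C2^{9j/8}\delta r/R$ | $r2^{3j/4}$ |
| $J+1$ | $\psi(16Q)/(16R)$ | $C/R$ | $\sqrt{r/\delta}$ |
| $J+2$ | $-2\eta R^2\psi(t^2/4)$ | $C\eta/\delta$ | $1/\delta$ |

The first two sizes come from Lemma B.1. The third holds because $Q(y)=\|By\|^2$ for a matrix with $\|B\|^2\le\delta/r$. The fourth uses $R^2=1/\delta$.

We check (9) for $2\le k\le s+2$, using (10).

- For $l=0$, we have $A_0\ell_0^{1-k}=C\eta r^{s+2-k}\le C\eta$.
- For $1\le j\le J$ and $k\ge3$, we have $A_j\ell_j^{1-k}\le C(\delta/R)r^{2-k}2^{-3j/8}\le C\eta2^{-3j/8}$.
- For $k=2$, the terms $1\le j\le J$ sum to at most $C(\delta/R)2^{3J/8}\le C(\delta/R)^{1/4}\le C\eta^{1/4}$.
- For $l=J+1$, note that $\ell_l\ge r$. The term is at most $C(\delta/R)r^{2-k}\le C\eta$ if $k\ge3$, and at most $C\sqrt{\delta/(Rr)}\le C\eta^{1/2}$ if $k=2$.
- For $l=J+2$, the term is $C\eta\delta^{k-2}\le C\eta$.

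So (9) holds for small $\eta$. Let $Z=\sum_{l\le J+1}\omega_lz_l$, and note that $\|\omega\|^2\le8$. By Lemma B.5,
$$Z=f(y)/R\qquad\text{at }z=z^*(x).$$
The dimensions are $p\le J+3=\mathcal O(\log(1/\varepsilon))$ and $d=1+Nd_0=\mathrm{poly}(1/\varepsilon)$.

**Outer function.** Let $F=\kappa\big((t-1)^2+\tilde Q(y)+\Phi\big)$, where
$$\Phi=\begin{cases}\frac12(1+Z)^2&\text{if }\alpha=0,\\[2pt]\frac12(Rt+Z)^2+z_{J+2}/\eta&\text{if }\alpha=\frac14,\\[2pt]RtZ&\text{if }\alpha=\frac12.\end{cases}$$
This quadratic does not depend on the frames. It is nonnegative for $\alpha=0$ and convex for $\alpha=\frac14$.

Let $\zeta(t)=t^2/2-2\psi(t^2/4)$. Then $\zeta\ge0$, and $\zeta'$ vanishes on $[-2,2]$ and has the sign of $t$ elsewhere. Substituting $z^*(x)$ gives
$$\frac h\kappa=(t-1)^2+\tilde Q+\begin{cases}\frac12(1+f)^2&\text{if }\alpha=0,\\[2pt]tf+f^2/(2R^2)+R^2\zeta(t)&\text{if }\alpha=\frac14,\\[2pt]tf&\text{if }\alpha=\frac12.\end{cases}\tag{11}$$

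**Membership in $\mathcal C^s_\alpha$.** Since $R\delta\le1$, the Hessian of $F$ has norm at most $C\kappa$.

At $x=0$, every $w_\nu$ vanishes. Hence $L_0=24$, the other layers are zero, and $\|z^*(0)\|=24\delta r/R\le1$. At this point $t=0$ and $|Z|\le\frac18$, so $\|\nabla F(u^*(0))\|\le C\kappa/\eta$.

By (11) and $|f|\le\frac18$, we have $h(0)\le2\kappa$ and $h\ge-\kappa$. For small $\kappa$, Assumptions 2.1 and 2.3 therefore hold. When $\alpha=0$, we also have $F\ge0\ge h(0)-1$. So the problem belongs to $\mathcal C^s_\alpha$ for every choice of frames.

**The gradient is large until the root is reached.** Suppose that $w_{\rm root}<\frac34$.

If $|t-1|\ge\frac14$, then $\zeta'(t)$ is zero or has the sign of $t-1$. By (11),
$$|\partial h/\partial x_0|\ge\kappa\delta\big(2|t-1|-|f|\big)\ge\tfrac38\kappa\delta.$$

If $|t-1|<\frac14$, then $\nabla_yh=\kappa(\lambda\nabla f+\nabla\tilde Q)$, where $\lambda$ is $1+f$, $t+f/R^2$ or $t$ according to $\alpha$. In each case $\lambda\in[\frac12,\frac32]$, so Lemma B.3 applies.

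Either way,
$$\|\nabla h(x)\|\ge\kappa\delta/100=2\sqrt\varepsilon.\tag{12}$$

**Counting the calls.** The function $G_i$ depends on the frames only through $L_{0,i},\dots,L_{J,i}$. An inner call can thus be simulated by one query of Lemma B.4.

Consider an algorithm that makes at most $n2^J/16$ inner calls. By Lemma B.4 and (12), $\mathbb E\|\nabla h(\hat x)\|^2\ge2\varepsilon$, where the expectation covers both the seed and the frames. The same inequality then holds for some fixed choice of frames. Finally, the maximality of $J$ gives
$$\frac{n2^J}{16}\ge\frac n{256\,C_0\,\delta r}\ge c\,n\,\varepsilon^{-1/2}\big(n\varepsilon^{1+2\alpha}\big)^{-\frac1{2s}}.\qquad∎$$

### B.3 Proof of Corollary 4.1

Theorems 1 and 2 give every bound in Table 1 except the outer lower bounds. For these we use Peng et al. (2026, Theorem 3.1), which provides constants $m_0,c_0,p_0>0$ with the following property. Let $m\ge m_0$ and $\epsilon^2\le c_0L\Delta$. Suppose that a randomized algorithm finds a point of gradient norm at most $\epsilon$, with probability at least $1-p_0/2$, for every average of $m$ $L$-smooth functions $f_j$ with initial gap at most $\Delta$. Then it needs $\Omega(m+\sqrt m\,L\Delta/\epsilon^2)$ evaluations of component values and gradients.

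Take $L=\frac12$, $\Delta=1$, $F_j(z,x)=f_j(x)$ and $G_i(z,x)=z^2/4$. Then $\|\nabla F(u^*(0))\|^2\le2L\Delta=1$ and $F\ge h(0)-1$, so the problem lies in $\mathcal C^1_0\subset\mathcal C^1_{1/2}$. By Markov's inequality, an $\varepsilon$-stationary point meets the guarantee above with $\epsilon^2=2\varepsilon/p_0$. This gives $\Omega(m^{1/2}\varepsilon^{-1})$ outer calls.

For $m<m_0$, the inner term dominates, so the statement on the total complexity also holds. ∎
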